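# A Bishop–Gromov Inequality for Covering Numbers and Generalization in Curved Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Lipschitz models on a curved space depend on how many $\epsilon$-balls are needed to cover a ball of radius $R$. Alvarado, Löbel and Petrache studied this number in hyperbolic space. We bound it on every complete $d$-dimensional manifold with $\mathrm{Ric}\ge-(d-1)\kappa$, for all $0<\epsilon<R$, with no assumption on volume or injectivity radius. If $V(r)$ is the volume of an $r$-ball in constant curvature $-\kappa$, then $Cd^2\ln d\cdot V(R)/V(\epsilon)$ balls suffice, while the model space needs at least $V(R)/V(\epsilon)$. The classical bound in this generality, Gromov's packing lemma, is $V(2R+\epsilon/2)/V(\epsilon/2)$. We thus halve its exponential rate in $R$ to the optimal value $(d-1)\sqrt\kappa$, and make its exponential loss in $d$ polynomial. For $d\ge3$, it follows that hyperbolic space has the largest worst-case generalization error among these manifolds, up to a universal constant.

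## 1 Introduction

Hierarchical data are often represented in negatively curved spaces, where few dimensions suffice [17]. The statistical cost of such a representation depends on the covering numbers of the region that contains the data. For a ball $\mathcal Z$ of radius $R$ in the model space $M^d_\kappa$ of curvature $-\kappa$, the main theorem of Alvarado, Löbel and Petrache [1, Thm. 3.1] states that

$$N(\mathcal Z,\epsilon)\simeq \frac{e^{d\sqrt\kappa R}}{(\sqrt\kappa\,\epsilon)^d}\qquad(\epsilon\lesssim1,\ R\gtrsim1).\tag{1.1}$$

This formula needs a correction. For fixed $d$, $\kappa>0$ and $\epsilon$, the growth in $R$ is $e^{(d-1)\sqrt\kappa R}$, as is that of the volume (see Theorem 3.2).

A learned metric need not have constant curvature, so it is natural to assume only that $\mathrm{Ric}\ge-(d-1)\kappa$. Bishop's inequality then bounds the volume of $\mathcal Z$ by its model value $V(R)$. This does not bound the covering number, because small balls may have arbitrarily small volume. Gromov's packing lemma [11, Ch. 5] applies relative volume comparison at the center of each small ball, and gives

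$$N(\mathcal Z,\epsilon)\le \frac{V(2R+\epsilon/2)}{V(\epsilon/2)}.\tag{1.2}$$

The right side grows like $e^{2(d-1)\sqrt\kappa R}$ when $\kappa>0$, and equals $(1+4R/\epsilon)^d$ when $\kappa=0$. Volume comparison remains the standard tool in recent work on quantization [3] and empirical measures [14], and the doubled radius is explicit in [14, App. B]. Other learning bounds on manifolds involve the volume or injectivity radius [4, 20]. Covering bounds with polynomial loss in $d$ are known for Euclidean balls and spheres [19, 5, 22, 10]. Their proofs use the symmetry of the space, and we know of no earlier bound of this quality for geodesic balls under a Ricci bound alone.

Our contributions are the following.

- We replace (1.2) by $Cd^2\ln d\cdot V(R)/V(\epsilon)$. The prefactor drops to $Cd^{3/2}\ln d$ when $\kappa=0$, and to $Cd\ln d$ at small scales. For fractional coverings it tends to the optimal value $1$ as $\epsilon\to0$, uniformly over all manifolds. The idea is to replace volume by a reweighted law of Brownian motion started at the center of $\mathcal Z$.
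- In $M^d_\kappa$, we determine the fractional covering number up to universal constants, and the covering number up to a factor $O(d\ln d)$. This corrects (1.1) and removes its restrictions on $R$ and $\epsilon$.
- For $d\geq 3$, we show that the worst-case generalization error of $L$-Lipschitz functions from $n$ samples has order $L\,V^{-1}(V(R)/n)$.

## 2 Preliminaries

Throughout, $d\ge2$, $\kappa\ge0$, and $X$ is a complete connected $d$-dimensional Riemannian manifold without boundary satisfying $\mathrm{Ric}\ge-(d-1)\kappa$. We write $\rho$ for its distance, $\rho_y=\rho(y,\cdot)$, and $B(y,r)$ for closed balls. We fix $\mathcal Z=B(o,R)$. The constants in $\lesssim$ and $\simeq$, and those called $c$ or $C$, are universal.

**Learning model.** As in [1], $\mathcal F$ is a class of $L$-Lipschitz losses $f:\mathcal Z\to[-M,M]$, and $Z_1,\dots,Z_n$ are independent with law $\mathcal D$ on $\mathcal Z$. We set

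$$\mathsf{GenErr}(f)=\mathbb E_{\mathcal D}f-\frac1n\sum_{i=1}^nf(Z_i).$$

**Covering and packing numbers.** Let $N(\mathcal Z,\epsilon)$ be the least number of $\epsilon$-balls of $X$ that cover $\mathcal Z$. Let $\mathrm{Pack}(\mathcal Z,\epsilon)$ be the largest number of disjoint $\epsilon$-balls centered in $\mathcal Z$. A *fractional $\epsilon$-cover* is a Borel measure $\omega$ on $X$ with $\omega(B(y,\epsilon))\ge1$ for all $y\in\mathcal Z$. The infimum of $\omega(X)$ over such measures is denoted by $N^*(\mathcal Z,\epsilon)$. Directly from the definitions,

$$\mathrm{Pack}(\mathcal Z,\epsilon)\le N^*(\mathcal Z,\epsilon)\le N(\mathcal Z,\epsilon).$$

**Model spaces and growth of balls.** Put $\operatorname{sn}r=\sinh(\sqrt\kappa r)/\sqrt\kappa$, with $\operatorname{sn}r=r$ if $\kappa=0$. Define

$$\operatorname{cs}=\operatorname{sn}',\quad \operatorname{tn}=\frac{\operatorname{sn}}{\operatorname{cs}},\quad S=\operatorname{sn}^{d-1},\quad V(r)=\int_0^rS,\quad m=\frac{S'}S=\frac{d-1}{\operatorname{tn}}.$$

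We normalize volume in $M^d_\kappa$ so that an $r$-ball has volume $V(r)$. The Laplacian of a radial function $u$ there is $u''+mu'$, and $m$ is decreasing. Since $(S\operatorname{tn})'=(d-1+\operatorname{tn}')S$ and $0<\operatorname{tn}'\le1$, we have

$$\frac{d-1}{\operatorname{tn}r}\le\frac{S(r)}{V(r)}\le\frac d{\operatorname{tn}r}.\tag{2.1}$$

Also $S(r)/V(r)\ge d/r$, because $\operatorname{sn}(r)/r$ is nondecreasing. Integrating gives, for $0<a\le b$,

$$\max\Big\{(b/a)^d,\ e^{(d-1)\sqrt\kappa(b-a)}\Big\}\le\frac{V(b)}{V(a)}\le\Big(\frac{\operatorname{sn}b}{\operatorname{sn}a}\Big)^d.\tag{2.2}$$

**Spherical caps.** For $0<\alpha<\pi/2$, let $\Omega(\alpha)$ be the normalized measure of a cap of angular radius $\alpha$ in $\mathbb S^{d-1}$. We use the standard estimate (see [5, Sec. 3])

$$\Omega(\alpha)\simeq\frac{\sin^{d-1}\alpha}{1+\sqrt d\cos\alpha}.\tag{2.3}$$

We also use that $\mathbb S^{d-1}$ can be covered by at most $Cd\ln d/\Omega(\alpha)$ such caps. This is proved in [5] and [10, Thm. 1] for $d\ge4$. For $d=2,3$, a maximal separated set suffices.

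**Heat flow.** Let $P_t$ and $\bar P_t$ be the semigroups generated by the Laplacians of $X$ and $M^d_\kappa$. The model heat kernel is a positive decreasing function of distance [7]. Consequently $\bar P_t$ preserves radial nonincreasing functions, as one sees by reflecting in the bisector of two points on a ray from the center.

The next lemma is a known form of the comparison theorem for Brownian motion; see [7], [13] and [12, Sec. 3.5]. We include a proof, which uses Calabi's barrier argument [6].

**Lemma 2.1.** *Let $x,y\in X$ and $\bar x,\bar y\in M^d_\kappa$ satisfy $\rho(x,y)=\rho(\bar x,\bar y)$. Then, for all $r,t>0$,*

$$P_t\mathbf 1_{B(y,r)}(x)\ge\bar P_t\mathbf 1_{B(\bar y,r)}(\bar x).$$

*Proof.* Let $0\le\varphi\le\mathbf 1_{[0,r]}$ be smooth, nonincreasing and constant near $0$. Let $u(t,a)$ be the value of $\bar P_t(\varphi\circ\rho_{\bar y})$ at distance $a$ from $\bar y$. Then $u_t=u_{aa}+mu_a$ and $u_a\le0$. Moreover $u\to0$ as $a\to\infty$, uniformly for bounded $t$. Suppose that, for some $\gamma,T>0$, the function

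$$v(t,x)=u(t,\rho_y(x))-P_t(\varphi\circ\rho_y)(x)-\gamma t$$

is positive somewhere on $[0,T]\times X$. It then attains its maximum at some $(t_0,x_0)$ with $t_0>0$.

If $x_0=y$, then $v$ is smooth near this point and $\Delta(u\circ\rho_y)=d\,u_{aa}=u_t$ there. Hence $0\le(\partial_t-\Delta)v=-\gamma$, a contradiction.

Otherwise put $a_0=\rho_y(x_0)$. Choose $y'$ at a small distance $\eta$ from $y$ on a minimizing geodesic to $x_0$. The function $\tilde\rho=\eta+\rho_{y'}$ is smooth near $x_0$, has unit gradient there, and satisfies $\tilde\rho\ge\rho_y$ with equality at $x_0$. Laplacian comparison gives $\Delta\tilde\rho(x_0)\le m(a_0-\eta)$. Replacing $\rho_y$ by $\tilde\rho$ in the first term of $v$ preserves the maximum at $(t_0,x_0)$. Therefore

$$0\le |u_a(t_0,a_0)|\,\big(m(a_0-\eta)-m(a_0)\big)-\gamma,$$

which is false for small $\eta$. Thus $v\le0$. Now let $\gamma\downarrow0$ and $\varphi\uparrow\mathbf 1_{[0,r)}$. □

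Letting $r\to\infty$ shows in particular that $P_t1=1$.

## 3 Growth of covering numbers and generalization bounds under a Ricci bound

Our main result compares the covering numbers of $\mathcal Z$ with the ratio of model volumes.

**Theorem 3.1.** *Let $0<\epsilon<R$, and put*

$$Q=\frac{V(R)}{V(\epsilon)},\qquad \tau=d\,\frac{\operatorname{tn}\epsilon}{\operatorname{tn}R}\in(0,d).$$

*Then*

$$\mathrm{Pack}(\mathcal Z,\epsilon)\le N^*(\mathcal Z,\epsilon)\le(1+3\sqrt\tau)^2\,Q,\tag{3.1}$$

$$N(\mathcal Z,\epsilon)\lesssim d\ln d\,(1+\tau)\,Q.\tag{3.2}$$

*If $\kappa=0$, then also*

$$N^*(\mathcal Z,\epsilon)\lesssim\sqrt d\,(R/\epsilon)^d,\qquad N(\mathcal Z,\epsilon)\lesssim d^{3/2}\ln d\,(R/\epsilon)^d.\tag{3.3}$$

*Proof.* We use Lemma 2.1 twice. Centered at $y\in\mathcal Z$, it shows that Brownian motion from $o$ reaches $B(y,\epsilon)$ often enough. Centered at $o$, it shows that the motion is rarely far from $o$, so that distant points can be given large weight.

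*Step 1: a fractional cover.* Fix $\theta>0$ and put $\lambda=\theta(\theta+m(R))$. Define a probability measure on $X$ by

$$\mu(A)=\lambda\int_0^\infty e^{-\lambda t}P_t\mathbf 1_A(o)\,dt.$$

Define $\bar\mu$ in the same way in $M^d_\kappa$, from a point $\bar o$. Its density is $G\circ\rho_{\bar o}$, where $G$ is $\lambda$ times the resolvent kernel. Thus $G$ is positive, decreasing and smooth on $(0,\infty)$, and

$$G''+mG'=\lambda G.$$

Under $\bar\mu$, the distance from $\bar o$ has density $g=GS$.

Let $h(r)=\bar\mu(B(\bar y,\epsilon))$, where $\rho(\bar o,\bar y)=r$. This function is positive and nonincreasing. Let $F$ solve $F''+mF'=\lambda F$ with $F(0)=1$ and $F'(0)=0$. The Laplacian commutes with rotations about $\bar y$. Hence the average of $G\circ\rho_{\bar o}$ over the sphere of radius $a<r$ about $\bar y$ solves the same equation as $F$, and equals $G(r)F(a)$. It follows that

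$$h(r)=I\,G(r)\quad\text{for }r>\epsilon,\qquad\text{where } I=\int_0^\epsilon FS.\tag{3.4}$$

Now define

$$w(a)=\frac1{h(\min\{a+\epsilon,R\})},\qquad d\omega=(w\circ\rho_o)\,d\mu.$$

If $y\in\mathcal Z$ and $x\in B(y,\epsilon)$, then $\min\{\rho_o(x)+\epsilon,R\}\ge\rho_o(y)$. So $w(\rho_o(x))\ge1/h(\rho_o(y))$. Lemma 2.1 gives $\mu(B(y,\epsilon))\ge h(\rho_o(y))$, and therefore $\omega$ is a fractional $\epsilon$-cover.

By Lemma 2.1 with $x=y=o$, the law of $\rho_o$ under $\mu$ is stochastically dominated by $g(a)\,da$. Since $w$ is nondecreasing, $\omega(X)\le\int_0^\infty wg$. By (3.4), this reads

$$\omega(X)\le\frac1I\left[\int_0^{R-\epsilon}\frac{g(a)}{g(a+\epsilon)}S(a+\epsilon)\,da+\frac{S(R)}{g(R)}\int_{R-\epsilon}^\infty g\right].\tag{3.5}$$

*Step 2: its mass.* The function $p=-G'/G\ge0$ satisfies $p'=p^2-mp-\lambda$. Let $p_+(r)$ be the positive root of $z^2-m(r)z-\lambda$. Then $p_+$ is decreasing, and $p_+(R)=\theta+m(R)=\lambda/\theta$.

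We claim that $p\le p_+$. Suppose that $p(r_0)>p_+(r_0)$. On $[r_0,\infty)$ we have $p'\ge p^2-m(r_0)p-\lambda$, so $p$ blows up at a finite radius. This is impossible, since $G$ is smooth and positive.

For $0<r\le R$, the claim gives

$$-\frac{g'}g=p-m\le p_+-m=\frac\lambda{p_+}\le\theta.$$

Hence $g(a)\le e^{\theta(b-a)}g(b)$ for $0<a\le b\le R$. In particular,

$$\int_{R-\epsilon}^Rg\le g(R)\,\frac{e^{\theta\epsilon}-1}{\theta}.$$

Since $(SG')'=\lambda g$ and $G'\le0$, we also have

$$\int_R^\infty g\le\frac{-S(R)G'(R)}\lambda=\frac{p(R)g(R)}\lambda\le\frac{g(R)}\theta.$$

Substituting these estimates into (3.5), we obtain

$$\omega(X)\le\frac{e^{\theta\epsilon}}I\Big(V(R)+\frac{S(R)}\theta\Big).\tag{3.6}$$

*Step 3: the choice of $\theta$.* The equation $(SF')'=\lambda SF$ gives $F\ge1$, so $I\ge V(\epsilon)$.

Suppose first that $\sqrt\kappa\,\epsilon\le1$. Put $\beta=\epsilon S(R)/V(R)$. As $\tanh1>3/4$, we have $\epsilon\le\frac43\operatorname{tn}\epsilon$, and (2.1) gives $\beta\le\frac43\tau$. Choose $\theta\epsilon=\sqrt\beta/(1+2\sqrt\beta)$. Using $e^z\le1/(1-z)$ for $z<1$ in (3.6), we get

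$$\frac{\omega(X)}Q\le\frac{1+2\sqrt\beta}{1+\sqrt\beta}\,\big(1+\sqrt\beta+2\beta\big)\le(1+2\sqrt\beta)^2\le(1+3\sqrt\tau)^2.$$

Suppose next that $\sqrt\kappa\,\epsilon>1$. Choose $\theta=\sqrt\kappa$, so that $\lambda\ge d\kappa$. Since $\operatorname{cs}''+m\operatorname{cs}'=d\kappa\operatorname{cs}$, we have

$$\big(S\operatorname{cs}^2\,(F/\operatorname{cs})'\big)'=(\lambda-d\kappa)\,SF\operatorname{cs}\ge0.$$

Thus $F\ge\operatorname{cs}$, and by (2.1),

$$I\ge\frac{\operatorname{sn}^d\epsilon}d\ge\frac{d-1}d\operatorname{cs}(\epsilon)\,V(\epsilon)\ge\frac14e^{\theta\epsilon}V(\epsilon).$$

In this case $1/\theta\le\frac43\operatorname{tn}\epsilon$ and $\tau\ge d\tanh 1\ge3/2$. So (3.6) and (2.1) give $\omega(X)/Q\le4(1+\frac43\tau)\le8\tau$. This proves (3.1).

*Step 4: nonnegative Ricci curvature.* Let $\kappa=0$, $q=\epsilon/R$ and $\ell=\sqrt{R^2-\epsilon^2}$. We now use the probability measure $\mu(A)=P_t\mathbf 1_A(o)$ with $t=\ell^2/(2d)$. In Euclidean space this is the codebook distribution from Shannon's Gaussian source coding theorem [21]. It is the law of $\ell\xi U$, where $U$ is uniform on $\mathbb S^{d-1}$ and $\sqrt d\,\xi$ is an independent $\chi_d$ variable.

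If $|\bar y|=R$, then $|\ell\xi U-\bar y|\le\epsilon$ exactly when

$$\langle U,\bar y/R\rangle\ge\sqrt{1-q^2}\;\frac{\xi+\xi^{-1}}2.$$

For $1\le\xi\le1+q/\sqrt d$, the square of the right side is

$$(1-q^2)\Big(1+\frac{(\xi-\xi^{-1})^2}4\Big)\le1-q^2+(\xi-1)^2\le1-q^2(1-1/d).$$

By (2.3), the conditional probability of this event given such a $\xi$ is $\gtrsim q^{d-1}/\sqrt d$. By Stirling's formula, the $\chi_d$ density is $\gtrsim1$ on $[\sqrt d,\sqrt d+1]$. So $\xi$ lies in the stated interval with probability $\gtrsim q$.

Lemma 2.1 and radial monotonicity now give $\mu(B(y,\epsilon))\gtrsim q^d/\sqrt d$ for every $y\in\mathcal Z$. A multiple of $\mu$ proves the first bound in (3.3).

*Step 5: from fractional covers to covers.* We choose centers at random and fill the gaps, following Rogers [18]; see [2, 16] for fractional versions of this method. Let $\Lambda=(1+3\sqrt\tau)^2$, or alternatively $\Lambda=C\sqrt d$ if $\kappa=0$. For every $0<r\le\epsilon$, the previous steps give a fractional $r$-cover of mass at most $\Lambda V(R)/V(r)$. Put

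$$\eta=\frac1{4d\ln d}<\frac15,\qquad\delta=\eta\operatorname{tn}\epsilon,\qquad A=\frac{\Lambda V(R)}{V(\epsilon-\delta)},\qquad A'=\frac{\Lambda V(R)}{V(\delta/2)}.$$

Note that $1\le A\le A'$. Let $E\subset\mathcal Z$ be a maximal set with mutual distances greater than $\delta$. Then $|E|\le\mathrm{Pack}(\mathcal Z,\delta/2)\le A'$, and every point of $\mathcal Z$ is within $\delta$ of $E$.

Draw $k=\lceil A\ln(A'/A)\rceil$ independent points from the normalized fractional $(\epsilon-\delta)$-cover. The expected number of points of $E$ farther than $\epsilon-\delta$ from all of them is at most $A'e^{-k/A}\le A$. Adding those points as centers gives an $\epsilon$-cover of $\mathcal Z$. Therefore

$$N(\mathcal Z,\epsilon)\le A\big(2+\ln(A'/A)\big).$$

By (2.1), (2.2) and $\operatorname{tn}(\epsilon-\delta)\ge(1-\eta)\operatorname{tn}\epsilon$,

$$\ln\frac{V(\epsilon)}{V(\epsilon-\delta)}\le\frac{d\eta}{1-\eta}\le\frac1{3\ln d},\qquad\frac{A'}A\le\Big(\frac{2\operatorname{cs}\epsilon}\eta\Big)^d.$$

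We conclude that

$$N(\mathcal Z,\epsilon)\le e^{1/(3\ln d)}\Big[2+d\ln\big(8d\ln d\cdot\operatorname{cs}\epsilon\big)\Big]\Lambda Q.\tag{3.7}$$

This completes the proof of (3.3), and proves (3.2) when $\operatorname{cs}\epsilon\le d$.

Finally, suppose that $\operatorname{cs}\epsilon>d$. Rescale so that $\kappa=1$. Define $\epsilon_0<\epsilon$ by $\cosh\epsilon_0=d$, and put $R_0=R-\epsilon+\epsilon_0$. Every point of $\mathcal Z$ is within $\epsilon-\epsilon_0$ of $B(o,R_0)$. By the case already proved,

$$N(\mathcal Z,\epsilon)\le N(B(o,R_0),\epsilon_0)\lesssim d^2\ln d\,\frac{V(R_0)}{V(\epsilon_0)}.$$

Since $\tanh\epsilon_0\ge1/2$ and $e^{\epsilon_0}\ge d$, (2.1) and (2.2) give

$$\frac{V(R_0)}{V(\epsilon_0)}\lesssim\Big(\frac{\sinh R_0}{\sinh\epsilon_0}\Big)^{d-1}\le\frac{e^{(d-1)(R-\epsilon)}}{(1-d^{-2})^{d-1}}\lesssim Q.$$

Here $\tau\ge d\tanh\epsilon\ge d/2$, so (3.2) follows. □

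No argument based only on volume comparison can prove Theorem 3.1. Indeed, $(\mathbb R^d,\|\cdot\|_\infty)$ satisfies the Bishop–Gromov inequality for $\kappa=0$ with equality. Yet a cube of radius $\epsilon=(1-1/d)R$ contains at most one vertex of a cube of radius $R$. In that space $N^*\ge2^d$, although $Q\le4$.

We next treat the model space, which also shows how sharp Theorem 3.1 is. The upper bound adapts the shell-by-shell construction used for Euclidean balls [19, 22].

**Theorem 3.2.** *Let $X=M^d_\kappa$ and $0<\epsilon<R$. Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=\operatorname{sn}\epsilon/\operatorname{sn}R$, and put*

$$\Phi=\Big(\frac{\operatorname{sn}R}{\operatorname{sn}\epsilon}\Big)^{d-1}\Big(\frac{\operatorname{tn}R}{\operatorname{tn}\epsilon}+\sqrt d\cos\alpha\Big).$$

*Then*

$$Q\le N^*(\mathcal Z,\epsilon)\simeq\Phi,\qquad\Phi\lesssim N(\mathcal Z,\epsilon)\lesssim d\ln d\cdot\Phi.$$

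*Proof.* Suppose that a probability measure on $\mathcal Z$ gives mass at most $p$ to every $\epsilon$-ball. Then $N^*\ge1/p$ by Fubini's theorem. The uniform measure on $\mathcal Z$ yields $N^*\ge Q$.

Next let $z\in\partial\mathcal Z\cap B(x,\epsilon)$. Since $\epsilon<R$, we have $x\neq o$, and the angle $\phi$ at $o$ between $x$ and $z$ is acute. The distance $a$ from $z$ to the line $ox$ satisfies $a\le\epsilon$ and $\operatorname{sn}a=\operatorname{sn}R\,\sin\phi$. Hence $\phi\le\alpha$, and the uniform measure on $\partial\mathcal Z$ yields $N^*\ge1/\Omega(\alpha)$. By (2.1) and (2.3), these two bounds give $N^*\gtrsim\Phi$.

For the upper bounds, define $\epsilon'$ and $\zeta$ by

$$\operatorname{sn}^2\epsilon'=(1-1/d)\operatorname{sn}^2\epsilon,\qquad\zeta=\frac{\operatorname{tn}\epsilon}{2\sqrt d}.$$

As $\sqrt\kappa\,\zeta\le1/2$, we have $\operatorname{sn}\zeta\le2\zeta$. For $r\in(\epsilon,R]$, consider a right triangle with hypotenuse $r$ and one leg $\epsilon'$. Let $b$ be its other leg and $\alpha_r$ the angle opposite $\epsilon'$, so that $\sin\alpha_r=\operatorname{sn}\epsilon'/\operatorname{sn}r$.

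Take $x$ with $\rho(o,x)=b$. Let $\gamma$ be a unit-speed line with $\gamma(0)=o$, making an angle at most $\alpha_r$ with $ox$. The law of cosines gives $\rho(x,\gamma(r))\le\epsilon'$. The point $\gamma(a)$ of this line nearest to $x$ is thus within $\epsilon'$ of $x$, and $a\le b<r$. By the Pythagorean theorem in $M^d_\kappa$,

$$\operatorname{sn}^2\rho(x,\gamma(a-\zeta))\le\operatorname{sn}^2\epsilon'+\operatorname{cs}^2\epsilon'\,\operatorname{sn}^2\zeta\le\operatorname{sn}^2\epsilon.$$

Balls are convex, so $B(x,\epsilon)$ contains $\gamma([r-\zeta,r])$.

It follows that the uniform measure of mass $1/\Omega(\alpha_r)$ on $\partial B(o,b)$ fractionally covers the shell $\{r-\zeta\le\rho_o\le r\}$. Likewise, a covering of $\mathbb S^{d-1}$ by caps of radius $\alpha_r$ gives a covering of this shell by $\lesssim d\ln d/\Omega(\alpha_r)$ balls. Since $\cos^2\alpha_r\le\cos^2\alpha+1/d$, (2.3) gives

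$$\frac1{\Omega(\alpha_r)}\lesssim(1+\sqrt d\cos\alpha)\frac{S(r)}{S(\epsilon)}.$$

Use the shells with outer radii $r_j=R-j\zeta>\epsilon$, $j\ge 0$, together with $B(o,\epsilon)$. We have $\sum_jS(r_j)\le S(R)+V(R)/\zeta$. By (2.1),

$$1+\sum_j\frac1{\Omega(\alpha_{r_j})}\lesssim(1+\sqrt d\cos\alpha)\Big(\frac{S(R)}{S(\epsilon)}+\frac Q{\sqrt d}\Big)\lesssim\Phi.$$

Both upper bounds follow. □

Theorem 3.2 has three consequences for sharpness.

- The supremum of $N^*(\mathcal Z,\epsilon)$ over all admissible manifolds is $(1+O(\sqrt\tau))Q$ as $\tau\to0$.
- For fixed $d$, $\kappa>0$ and $\epsilon$, the supremum of $N(\mathcal Z,\epsilon)$ has exact order $e^{(d-1)\sqrt\kappa R}$ as $R\to\infty$.
- The factor $\sqrt d$ in (3.3) has optimal order, as the Euclidean case $R=2\epsilon$ shows.

Moreover, in $\mathbb R^d$ the ratio $N/Q$ tends to the optimal ball covering density as $\epsilon\to0$, and this density is $\gtrsim d$ [8]. So the factor $d\ln d$ in (3.2) can be improved by at most $O(\ln d)$.

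We now turn to generalization.

**Corollary 3.3.** *Let $d\ge3$, and define $r_n$ by $V(r_n)=V(R)/n$. For every $\mathcal D$ and $\mathcal F$,*

$$\mathbb E\sup_{f\in\mathcal F}\mathsf{GenErr}(f)\lesssim\min\{Lr_n,M\}.$$

*Conversely, let $X=M^d_\kappa$, let $\mathcal D$ be uniform on $\mathcal Z$, and let $\mathcal F$ consist of all $L$-Lipschitz functions into $[-M,M]$. Then, for every sample,*

$$\sup_{f\in\mathcal F}\mathsf{GenErr}(f)\ge\tfrac34\min\{Lr_n,M\}.$$

*Proof.* The upper bound $2M$ is immediate. For the other one we use Dudley's multiscale argument [9]. By (3.2), there is a universal $K\ge1$ such that $N(\mathcal Z,r)\le K^dV(R)/V(r)$ for $0<r<R$. Put $\epsilon_j=2^jKr_n$, and let $J\ge 0$ be the first index with $\epsilon_J\ge R$. By (2.2), $N(\mathcal Z,\epsilon_j)\le2^{-jd}n$ for $j<J$.

For each $j<J$, choose a Borel map $\pi_j:\mathcal Z\to\mathcal Z$ that takes at most $2^{-jd}n$ values and moves points by at most $2\epsilon_j$. Set $\pi_J\equiv o$ and $\psi_j=\pi_j\circ\dots\circ\pi_0$. Then

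$$f=f(o)+(f-f\circ\psi_0)+\sum_{j<J}(f\circ\psi_j-f\circ\psi_{j+1}).$$

The constant contributes nothing to $\mathsf{GenErr}(f)$, and the second term contributes at most $4L\epsilon_0$. The $j$-th summand is bounded by $4L\epsilon_j$ and is constant on the fibers of $\psi_j$. For any partition into $k$ cells, Cauchy–Schwarz bounds the expected $\ell^1$ distance between the true and empirical cell masses by $\sqrt{k/n}$. Therefore

$$\mathbb E\sup_{f\in\mathcal F}\mathsf{GenErr}(f)\le4L\epsilon_0\Big(1+\sum_{j\ge0}2^{j(1-d/2)}\Big)\le18KLr_n.$$

For the converse, let $r=\min\{r_n,M/L\}$ and $f(z)=L\min\{r,\min_i\rho(z,Z_i)\}$. This function vanishes on the sample. The union bound and (2.2) give

$$\mathsf{GenErr}(f)\ge L\int_0^r\Big(1-\frac{nV(a)}{V(R)}\Big)da\ge L\int_0^r\big(1-(a/r)^d\big)\,da=\frac d{d+1}Lr.\qquad\square$$

**Corollary 3.4.** *Let $d\ge3$, $0<\epsilon\le M/2$ and $0<\delta<1$. If*

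$$n\ge\max\left\{\frac{V(R)}{V(c\epsilon/L)},\ \frac{8M^2\ln(1/\delta)}{\epsilon^2}\right\},$$

*then $\sup_{f\in\mathcal F}\mathsf{GenErr}(f)\le\epsilon$ with probability at least $1-\delta$. In the model example of Corollary 3.3, this inequality fails for every sample if $n\le V(R)/V(2\epsilon/L)$.*

*Proof.* For a small enough universal $c$, Corollary 3.3 bounds the expected supremum by $\epsilon/2$. Changing one observation changes the supremum by at most $2M/n$. By McDiarmid's inequality [15], it exceeds its mean by $\epsilon/2$ with probability at most $\exp(-n\epsilon^2/(8M^2))\le\delta$. In the last statement $Lr_n\ge2\epsilon$, so the error is at least $3\epsilon/2$. □

## 4 Conclusions and future work

A lower Ricci bound controls the covering number of a ball by the ratio of model volumes, up to a polynomial in the dimension. The curvature-dimension tradeoff proposed in [1] therefore holds as an upper bound on all such manifolds, with the optimal parameter $(d-1)\sqrt\kappa$.

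The best polynomial factor remains open. Our fractional bound is of order $(1+\tau)Q$, whereas the model value is of order $(1+\tau\cos\alpha/\sqrt d)\,Q$. We do not know whether the latter bounds $N^*$ on every admissible manifold. Removing the logarithm from (3.2) would settle the open problem of the order of the Euclidean ball covering density. Since curvature enters Theorem 3.1 only through Lemma 2.1, extensions to weighted manifolds and to nonsmooth spaces with a linear heat flow are a natural next step.

## References

[1] N. Alvarado, H. Löbel, and M. Petrache. Curvature-dimension tradeoff for generalization in hyperbolic space. *Mathematics of Modern Machine Learning Workshop at NeurIPS*, 2023.

[2] S. Artstein-Avidan and B. A. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. arXiv:1310.7892, 2013.

[3] A. D. Aydin and M. Iacobelli. Asymptotic quantization on Riemannian manifolds via covering growth estimates. arXiv:2402.13164, 2024.

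[4] G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. Generalization bounds in geometric machine learning with applications to active learning. arXiv:2612.33968, 2026.

[5] K. Böröczky Jr. and G. Wintsche. Covering the sphere by equal spherical balls. In *Discrete and Computational Geometry*, pages 235–251. Springer, 2003.

[6] E. Calabi. An extension of E. Hopf's maximum principle with an application to Riemannian geometry. *Duke Math. J.*, 25:45–56, 1958.

[7] J. Cheeger and S.-T. Yau. A lower bound for the heat kernel. *Comm. Pure Appl. Math.*, 34:465–480, 1981.

[8] H. S. M. Coxeter, L. Few, and C. A. Rogers. Covering space with equal spheres. *Mathematika*, 6:147–157, 1959.

[9] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

[10] I. Dumer. Covering spheres with spheres. *Discrete Comput. Geom.*, 38:665–679, 2007. Corrected version: arXiv:math/0606002.

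[11] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

[12] E. P. Hsu. *Stochastic Analysis on Manifolds*. American Mathematical Society, 2002.

[13] K. Ichihara. Comparison theorems for Brownian motions on Riemannian manifolds and their applications. *J. Multivariate Anal.*, 24:177–188, 1988.

[14] J. Junné. Quantitative $p$-Wasserstein bounds for empirical measures on manifolds: Expectation and concentration. arXiv:2611.33034, 2026.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] M. Naszódi. On some covering problems in geometry. *Proc. Amer. Math. Soc.*, 144:3555–3562, 2016.

[17] M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. In *Advances in Neural Information Processing Systems*, volume 30, 2017.

[18] C. A. Rogers. A note on coverings. *Mathematika*, 4:1–6, 1957.

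[19] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

[20] K. Sarkar. Learning beyond Euclid: Curvature-adaptive generalization for neural networks on manifolds. arXiv:2507.02999, 2025.

[21] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, part 4, pages 142–163, 1959.

[22] J.-L. Verger-Gaugry. Covering a ball with smaller equal balls in $\mathbb R^n$. *Discrete Comput. Geom.*, 33:143–155, 2005.
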